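# The Complexity of Multi-Armed Bandits with Switching Penalties for a Fixed Number of Machines

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Without switching penalties, the $N$-armed bandit problem splits into $N$ single-machine problems. We ask how much of this reduction survives a penalty when $N$ is fixed and the machines are large. Assuming the Strong Exponential Time Hypothesis (SETH), for every $N\ge2$ and $\epsilon>0$ no algorithm finds an optimal first decision in time $O(n^{N-\epsilon})$. This holds for discount factor $1/2$, unit switching cost, and acyclic Markov machines with at most $n$ transitions. Backward induction solves such problems in $O(n^N)$ arithmetic operations, so the exponent is exact.**

**Two deterministic machines are an exception. If their nonnegative reward sequences are constant after $n$ terms, an optimal schedule is found in $O(n)$ arithmetic operations, with machine-dependent switching costs and delays. Two arbitrary $n$-state Markov machines with nonnegative rewards reduce to $2n$ optimal stopping problems.**

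**For $N\ge4$ machines that visit their $n$ states in a fixed order with geometric holding times, SETH excludes time $O(n^{N-2-\epsilon})$, under either kind of penalty. The same bound holds for minimizing weighted completion time with $N$ job families and unit setup times. The deterministic bandit problem is W[1]-hard in $N$.**

## I. Introduction

A SERVER that divides its time among $N$ machines with $n$ states each faces a control problem with $n^N$ states. The theorem of Gittins and Jones [1] removes the exponent: an index is computed from each machine separately, and the largest index wins. The theorem requires that moving the server be free.

Banks and Sundaram [2] showed that no index rule is optimal once switching has a price. Asawa and Teneketzis [3] introduced a switching index and used it, together with look-ahead conditions, to prune the search for an optimal policy. They left open even the case of two deterministic machines. An optimal index rule, they observed, would make that case as easy as the problem without penalties, but their own example rules out the natural one.

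The failure of index rules does not show that the joint state space must be searched. Richer summaries of the machines, pairwise comparisons, or stronger pruning might still give an exact method whose exponent does not grow with $N$. Whether such a method exists is the question studied here.

Earlier work does not settle it. Exact solutions are known for parallel queues without arrivals [4] and for a class of two deteriorating machines [5]. Niño-Mora [6] accelerated the computation of the switching index, and approximation algorithms for related models appear in [7] and [8]. The hardness theorem of Papadimitriou and Tsitsiklis [9] concerns restless bandits with an unbounded number of arms. The undiscounted counterpart of our problem is the scheduling of $N$ job families with setups [10], for which Ghosh [11] gave an $O(N^2n^N)$ dynamic program. We know of no earlier lower bound on the exponent for fixed $N$ in either problem.

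The contributions of this paper are the following.

i) The deterministic two-armed problem of [3], with eventually constant rewards, is solved in linearly many arithmetic operations (Theorem 2.1). Two finite Markov machines reduce to a sequence of single-machine stopping problems (Theorem 3.1).

ii) For acyclic Markov machines with a switching cost, the exponent under SETH is exactly $N$, for every $N\ge2$ (Theorem 3.2). In the worst case, nothing of Gittins' reduction remains.

iii) For machines that visit their states in a fixed order, and for family scheduling, the exponent under SETH lies between $N-2$ and $N$ when $N\ge4$. For deterministic machines it grows linearly in $N$ (Theorem 4.1).

SETH [12] asserts that for every $\epsilon>0$ there is a $k$ such that $k$-SAT with $v$ variables cannot be solved in time $O(2^{(1-\epsilon)v})$. Our upper bounds count arithmetic operations and comparisons. Our lower bounds concern running time on inputs whose numbers have polylogarithmic length.

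Section II treats two machines that visit their states in a fixed order. Section III treats Markov machines. Section IV returns to the machines of Section II for general $N$, and Section V concludes.

## II. The Two-Armed Bandit Problem with Sequential Machines

### A. Problem Formulation

Machine $i$ is a finite Markov chain with transition matrix $P_i$ and rewards $r_i\ge0$. It moves and pays only when operated. The discount factor is $\beta\in(0,1)$.

A *setup* moves the server to machine $i$. It costs $C_i\ge0$, paid at its start, and takes an independent finite random delay during which nothing is earned. Put $\theta_i=E\beta^{\text{delay}}$ and
$$S_i(v)=-C_i+\theta_iv .$$
Without delays, adding a constant to all rewards changes no decision, so $r_i\ge0$ is then no restriction.

Let $V_i(x)$ be the optimal value in the joint state $x$ with the server at $i$. Let $W_i(x)$ be the value when $i$ must be operated next. Then
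$$W_i=r_i+\beta P_iV_i,\qquad V_i=\max\{W_i,\ \max_{j\ne i}S_j(W_j)\}. \tag{2.1}$$
If a setup is charged at time 0, the value is $\max_iS_i(V_i)$.

We have $V_i\ge W_i\ge0$, and $S_j(v)\le v$ for $v\ge0$. Hence $V_i\ge S_j(V_j)$. We may therefore allow *empty* setups, after which the machine is not operated. They are never needed for optimality.

A machine is *sequential* if its states are $0,\dots,n-1$, the last is absorbing, and from any other state $t$ it moves to $t+1$ with probability $p(t)>0$ and otherwise stays. It is *deterministic* if all $p(t)=1$. The deterministic machines are those of [3, Section II] with eventually constant rewards.

An *operation* runs a sequential machine until its state changes. It acts on the continuation value by
$$v\mapsto(1-\gamma)\sigma+\gamma v,\qquad \sigma=\frac{r(t)}{1-\beta},\qquad \gamma=\frac{\beta p(t)}{1-\beta+\beta p(t)} . \tag{2.2}$$
We call $\sigma$ its *rate*. The operation in the absorbing state is *terminal* and has $\gamma=0$.

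If ties in (2.1) are resolved in favor of staying, no operation is interrupted. It thus suffices to consider *schedules*: finite sequences of setups and operations that end with a terminal operation. The value of a schedule is the composition of its maps.

### B. Analysis

Let $O$ be an operation with parameters $(\sigma,\gamma)$. Let $M$ be any sequence of setups and operations, regarded as an affine map with slope in $[0,1]$. Direct computation gives
$$O\circ M-M\circ O=(1-\gamma)\,(\sigma-M(\sigma)). \tag{2.3}$$

The first lemma is the classical rule for chains [13] and corresponds to [3, Theorem 2.1]. It holds for any number of machines.

*Lemma 2.1:* Let $O,O'$ be consecutive operations of a machine, with rates $\sigma\le\sigma'$. Replacing them by the single operation $O\circ O'$ does not change the optimal value at the initial state.

*Proof:* Suppose an optimal schedule contains $O\,M\,O'$. If it performs $O$ but never $O'$, append $O'$ formally after its terminal operation, which leaves the value unchanged.

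If $M(\sigma')\le\sigma'$, move $O'$ in front of $M$. Otherwise $M(\sigma)>\sigma$, because $M(v)-v$ is nonincreasing, and we move $O$ behind $M$. Discard everything after the first terminal operation. The result is a schedule, and by (2.3) its value is no smaller. □

Repeated merging with a stack takes linear time. In the rest of this section there are two machines $X,Y$, and we assume that merging has been done. Their rates $\sigma_X(0),\dots,\sigma_X(n_X-1)$ and $\sigma_Y(0),\dots,\sigma_Y(n_Y-1)$ are then strictly decreasing. Every statement below also holds with $X$ and $Y$ exchanged.

*Lemma 2.2:* Let the server be at $X$ in state $(u,s)$. If $\sigma_X(u)\ge S_Y(\sigma_Y(s))$, it is optimal to operate $X$.

*Proof:* Suppose an optimal schedule begins with a setup of $Y$. Let $M=S_Y\circ M'$ be everything before operation $u$ of $X$, or the whole schedule if that operation is absent. Put $\sigma=\sigma_X(u)$ and $\mu=\max\{\sigma,\sigma_Y(s)\}$.

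Every element of $M'$ maps $(-\infty,\mu]$ into itself. Thus $M(\sigma)\le S_Y(\mu)\le\sigma$. By (2.3), operation $u$ may be moved to the front. □

Write the composition of the first $u$ operations of $X$ as $v\mapsto F_X(u)+D_X(u)v$. Then $D_X(n_X)=0$ and
$$F_X(u+1)-F_X(u)=\sigma_X(u)\Delta_X(u),\qquad \Delta_X(u):=D_X(u)-D_X(u+1)>0. \tag{2.4}$$
For $s<n_Y$, let $L_X(s)$ be the least $u$ with $\sigma_X(u)<S_Y(\sigma_Y(s))$, or $n_X$ if there is none. This function is nondecreasing. Define
$$g_X(u,s)=D_Y(s)\,[F_X(u)-C_YD_X(u)]-\theta_YD_X(u)F_Y(s).$$

*Lemma 2.3:* Set $A(n_Y)=B(n_X)=0$ and
$$A(s)=\max_{L_X(s)\le u\le n_X}\{\theta_YB(u)+g_X(u,s)\},\qquad B(u)=\max_{L_Y(u)\le s\le n_Y}\{\theta_XA(s)+g_Y(s,u)\}. \tag{2.5}$$
These equations can be evaluated in increasing order of the rates $\sigma_Y(s)$ and $\sigma_X(u)$. For every $t<n_X$ with $t\le L_X(s)$,
$$A(s)=D_Y(s)\,[F_X(t)+D_X(t)V_X(t,s)]. \tag{2.6}$$

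*Proof:* By Lemma 2.2, from such a state $t$ it is optimal to continue at least to $L_X(s)$. Therefore
$$F_X(t)+D_X(t)V_X(t,s)=\max_{u\ge L_X(s)}\{F_X(u)+D_X(u)S_Y(V_Y(u,s))\}, \tag{2.7}$$
where the term $u=n_X$ is $F_X(n_X)$. The right side does not depend on $t$. We may thus take (2.6) and its counterpart as definitions of $A$ and $B$, and verify (2.5).

If $L_X(s)\le u<n_X$, then
$$\sigma_Y(s)\ge S_Y(\sigma_Y(s))>\sigma_X(u)\ge S_X(\sigma_X(u)). \tag{2.8}$$
Hence $s<L_Y(u)$, and the counterpart of (2.6) gives
$$D_X(u)D_Y(s)V_Y(u,s)=B(u)-D_X(u)F_Y(s).$$
Multiplying (2.7) by $D_Y(s)$ and substituting yields (2.5). By (2.8), $A(s)$ depends only on $B(n_X)$ and on values $B(u)$ of strictly smaller rate. □

The meaning of Lemma 2.3 is that the best place to leave a machine depends only on where the other machine was left. Two functions of one variable replace the value function of two variables.

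### C. Computational Considerations

*Lemma 2.4:* If $s<s'$ and $L_X(s')\le u<u'$, then
$$g_X(u,s)+g_X(u',s')>g_X(u',s)+g_X(u,s'). \tag{2.9}$$

*Proof:* By (2.4), the mixed difference of $g_X$ at $(k,l)$ is
$$\Delta_X(k)\Delta_Y(l)\,[S_Y(\sigma_Y(l))-\sigma_X(k)].$$
This is positive for $u\le k<u'$ and $s\le l<s'$. Sum over these pairs. □

Inequalities of this Monge type are known to accelerate single-family batching [14]. We use the on-line searching theorem of Larmore and Schieber [15], which is as follows. Let $H(j,i)$, $1\le i\le j\le K$, satisfy
$$H(j,i)+H(j',i')\ge H(j,i')+H(j',i)\quad\text{for } i<i'\le j<j'.$$
Then the row maxima and their positions can be delivered in order using $O(K)$ operations and evaluations of $H$. No column beyond $j$ is inspected before the maximum of row $j$ is delivered.

*Theorem 2.1:* For two sequential machines with at most $n$ states each, with machine-dependent switching costs and delays, an optimal schedule and its value can be computed in $O(n)$ arithmetic operations.

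After merging, maximizers $T_X(s)$ and $T_Y(u)$ in (2.5) are nondecreasing. With the server initially at $X$, the value is $A(0)$. It is optimal to run $X$ to $T_X(0)$, then $Y$ to $T_Y(T_X(0))$, and so on, until a terminal operation is performed.

*Proof:* The value and the schedule follow from (2.6)–(2.8). Monotonicity follows from (2.9).

For the operation count, list $s$ and $u$ in decreasing order. Each equation in (2.5) asks for the row maxima of a staircase-shaped array satisfying (2.9). Repeating rows and columns makes it a triangular array of order at most $n_X+n_Y+1$ and preserves the weak inequality. Run one copy of the algorithm of [15] on each array, requesting rows in increasing order of rate. By Lemma 2.3, every column is known before it is needed. □

As an illustration, take the counterexample to the index rule in [3]. Its rewards are $(20,16,0,\dots)$ and $(19,18,0,\dots)$, with $\beta=1/2$ and $C=3$. Recursion (2.5) gives $A(2)=B(2)=7$, $B(1)=15.625$, $A(1)=15.875$, and $A(0)=B(0)=34.25$. After the initial setup the value is $31.25$, against $31.125$ for the index rule.

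## III. The Stochastic Multi-Armed Bandit Problem

### A. Problem Formulation

We now allow general finite chains. The Gittins index of a state $x$ of machine $i$ is
$$\nu_i(x)=\max_{\tau\ge1}\frac{E_x\sum_{k<\tau}\beta^kr_i(x_k)}{E_x\sum_{k<\tau}\beta^k},$$
where $\tau$ ranges over stopping times and the maximum is attained [16].

A machine is *acyclic* if its only cycles are loops at absorbing states. For fixed $N$, backward induction solves (2.1) in $O(n^N)$ arithmetic operations when each machine is acyclic with at most $n$ transitions. By (2.2), the same holds for sequential machines with at most $n$ states.

### B. Analysis for Two Machines

The next lemma is a stochastic relative of [3, Lemma 2.7]. Its proof adapts the interchange argument of [16].

*Lemma 3.1:* If $\nu_X(x)\ge\nu_Y(y)$, then $V_X(x,y)=W_X(x,y)$.

*Proof:* We use the following fact about a chain $(x_k)$ whose initial index is at most $\nu$. Let $1\ge\alpha_0\ge\alpha_1\ge\dots\ge0$, where $\alpha_k$ is determined by $x_0,\dots,x_k$ and by variables independent of the chain. Then
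$$E\sum_k\alpha_k\beta^k(r(x_k)-\nu)\le0. \tag{3.1}$$
Indeed, $\alpha_k=\int_0^11\{k<\tau_z\}\,dz$, where $\tau_z=\min\{k:\alpha_k\le z\}$ is a randomized stopping time.

Let $\tau$ attain $\nu=\nu_X(x)$, and let $\pi$ be optimal. Policy $\pi'$ first operates $X$ for $\tau$ periods. It then imitates $\pi$ and performs all its setups, but replaces the first $\tau$ plays of $X$ by their recorded outcomes. Subtract $\nu$ from the reward of every period, including periods of delay, and compare the two policies.

- The first $\tau$ plays of $X$ contribute $0$ under $\pi'$. By (3.1), they contribute at most $0$ under $\pi$.
- Later plays of $X$ occur at the same times under both policies.
- Suppose that under $\pi$ the $(l+1)$th play of $Y$ follows $m_l$ plays of $X$ and $d_l$ periods of delay. Its discount under $\pi$ exceeds that under $\pi'$ by $\beta^l\alpha_l$, where $\alpha_l=\beta^{d_l}(\beta^{m_l}-\beta^\tau)^+$. Put $\alpha_l=0$ if the play never occurs. By (3.1), $Y$ contributes no more under $\pi$ than under $\pi'$.
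- Costs and delays contribute nonpositive amounts, and they occur no earlier under $\pi'$.

Thus $\pi'$ is optimal, and it begins with $X$. □

*Theorem 3.1:* The problem with two Markov machines of at most $n$ states, with machine-dependent switching costs and delays, reduces to at most $2n$ optimal stopping problems on single machines. It can be solved at all states in $O(n^4)$ arithmetic operations, whatever the value of $\beta$.

*Proof:* Fix $y$. By (2.1) and Lemma 3.1, $V_X(\cdot,y)$ satisfies the optimality equation of a discounted stopping problem for $X$. Stopping is allowed at those $x$ with $\nu_X(x)<\nu_Y(y)$ and pays $S_Y(V_Y(x,y))$. This equation has a unique solution, and a symmetric statement holds for $V_Y(x,\cdot)$.

Treat the states of both machines in increasing order of index. The stopping payoffs are then known when needed. The indices take $O(n^3)$ operations [6], as does each stopping problem, by state elimination [17]. □

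### C. A Tight Lower Bound for Every Number of Machines

In the *orthogonal vectors* problem we are given lists $U_1,\dots,U_N$, each of $m$ vectors in $\{0,1\}^d$. We must decide whether some $u=(u_1,\dots,u_N)\in\prod_iU_i$ is *orthogonal*, meaning that $\prod_iu_{il}=0$ for every coordinate $l$. Under SETH, for each $N\ge2$ and $\epsilon>0$ this cannot be done in time $O(m^{N-\epsilon})$ with $d=\lceil\log^2m\rceil$ [18], [19].

From such lists we build $N$ machines. Take $\beta=1/2$, $C_i=1$, and no delays, with a setup charged at time 0. Let $h=\lceil\log_24d\rceil$.

Each machine performs a list of *tasks* and then enters an absorbing state with reward 0. Tasks belong to *stages* $e=0,\dots,4d+2$. In an odd stage every machine has one task. In an even stage only machines 1 and 2 have one.

The stage-1 task of machine $i$ ends with its only random transition, which selects $u_i$ uniformly from $U_i$. For $l=1,\dots,d$, its tasks in stages $4l-1$ and $4l+1$ last $1+h(1-u_{il})$ and $1+hu_{il}$ periods, respectively. All other tasks last one period.

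The total duration $T$ of all tasks does not depend on $u$. Let $\Pi_e$ be $\beta$ raised to the total duration of the stages before $e$. Then
$$\Pi_0=1,\qquad\Pi_2=2^{-N-2},\qquad\Pi_{4l}=K_l\,2^{-hz_l},$$
where $z_l=\#\{i:u_{il}=0\}$ and $K_l\ge2^{-T}$ does not depend on $u$. Put
$$\Lambda=2^{T+4},\qquad\delta=2^{-T}/(2d),\qquad\delta'=\delta/(8m^N).$$

A task of stage $e$ and duration $p$ pays a constant reward per period. This reward is chosen so that the task's total, discounted to its start, is
$$(1-2^{-p})\,\Lambda\,(4d+3-e)+1+\text{bonus}. \tag{3.2}$$
Only machine 1 receives bonuses, and only in stages $0$, $2$, and $4l$. They are
$$b_0=2(\Pi_2-\delta'),\qquad b_2=-2+\delta/\Pi_2,\qquad b_{4l}=-2\delta/K_l .$$
Each has absolute value at most 2, so all rewards are nonnegative. Finally, define
$$\Gamma(u)=\tfrac12-\sum_{l=1}^d2^{-hz_l}.$$

*Lemma 3.2:* Suppose $u$ is known in advance. There is a number $c(u)$ such that the best value is

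- $c(u)$ if machine 2 is operated first;
- $c(u)-\delta'+\delta\,\Gamma(u)^+$ if machine 1 is operated first;
- less than $c(u)$ if any other machine is operated first.

In each of the first two cases, it is attained by a schedule whose first $N+2$ periods do not depend on $u$.

*Proof:* Given $u$, the machines are deterministic. By Lemma 2.1, applied after the first period, tasks need not be interrupted. We also omit empty setups.

The value of a schedule is $\Lambda Z+R$, where $Z$ is its value with task rates $4d+3-e$ and free setups. The remainder satisfies $|R|\le3\sum_t2^{-t}=6$, and $Z$ is a multiple of $2^{-T}$. By (2.3), $Z$ is maximal exactly when all tasks are performed in order of stage. Since $\Lambda2^{-T}=16$, every such schedule is better than every other schedule. This proves the third claim, and we restrict attention to these schedules.

The term $+1$ in (3.2) cancels the setup preceding a task. A setup is avoided only when the last machine of stage $e-1$ is the first of stage $e$. In that case there is a net gain of $\Pi_e$.

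For even $e$, let $s_e=1$ if machine 1 goes first in stage $e$, and $s_e=0$ otherwise. The first and last machines of any stage differ. Consequently, for even $e\ge2$, stage $e-1$ can be ordered to collect both $\Pi_{e-1}$ and $\Pi_e$ if and only if $s_e=s_{e-2}$. Otherwise its best order collects only the larger gain, $\Pi_{e-1}$.

The bonus $b_e$ contributes $b_e\Pi_e(1+s_e)/2$. The best value for given $(s_e)$ is therefore
$$c(u)+(\Pi_2-\delta')s_0+\Big(\frac\delta2-\Pi_2\Big)s_2-\delta\sum_l2^{-hz_l}s_{4l}-\sum_{e\ge2\text{ even}}\Pi_e1\{s_e\ne s_{e-2}\} \tag{3.3}$$
for some $c(u)$.

Since $\delta d<2^{-T}\le\Pi_e$, it is optimal to take $s_e=s_2$ for all $e\ge4$. The excess of (3.3) over $c(u)$ is then as follows.

| | $s_2=0$ | $s_2=1$ |
|---|---|---|
| $s_0=0$ | $0$ | $-2\Pi_2+\delta\Gamma(u)<0$ |
| $s_0=1$ | $-\delta'$ | $-\delta'+\delta\Gamma(u)$ |

This proves the first two claims. For either value of $s_2$, a best order for stage 1 begins with the last machine of stage 0 and ends with the first machine of stage 0. That order does not depend on $u$. □

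*Theorem 3.2:* Assume SETH, and fix $N\ge2$ and $\epsilon>0$. No algorithm finds an optimal first decision in time $O(n^{N-\epsilon})$ for $N$ acyclic machines with at most $n$ transitions each. This holds even when $\beta=1/2$, every switch costs 1, there are no delays, and each machine makes only one random transition.

*Proof:* In the schedules of Lemma 3.2, $u$ has been observed after $N+2$ periods. They can therefore be followed without advance knowledge, and no policy does better than one with advance knowledge.

Thus starting with machine 2 is worth $Ec(u)$, and starting with machine 1 is worth
$$Ec(u)-\delta'+\delta\,E\,\Gamma(u)^+ .$$
Every other start is worse than starting with machine 2.

If $u$ is orthogonal, then all $z_l\ge1$ and $\Gamma(u)\ge1/4$. Otherwise $\Gamma(u)\le-1/2$. So if an orthogonal tuple exists, then $\delta E\Gamma^+\ge2\delta'$ and machine 1 is the unique optimal first decision. If none exists, machine 2 is.

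Each machine has $O(mT)$ transitions, where $T=O(d\log d)$, and all data have $O(T+\log m)$ bits. An $O(n^{N-\epsilon})$ algorithm with $\epsilon<1$ would therefore solve orthogonal vectors in time $O(m^{N-\epsilon/2})$. □

*Remarks:*

1) On these instances, backward induction uses only numbers of polylogarithmic length. The upper and lower bounds therefore also match in running time, up to a factor $n^{o(1)}$. Rescaling the rewards gives the theorem for any fixed positive rational switching cost.

2) The mechanism is simple. The wish to avoid setups locks machines 1 and 2 into one of two alternating patterns. The comparison between the patterns involves discount factors, and these are products over all $N$ machines.

3) The construction also strengthens [2] without any complexity assumption. Suppose that each of two machines is summarized by a string computed from that machine alone, and that the two strings determine an optimal first decision. Let $m$ be a power of 2, and let $\mathcal A$ be a set of $m$ words in $\{0,1\}^{1+\log_2m}$. Take $U_1=\{(x,\bar x):x\in\mathcal A\}$, where the bar denotes complement, and let $U_2$ consist of copies of $(\bar y,y)$. Machine 1 is optimal exactly when $y\in\mathcal A$, so distinct sets need distinct strings. Some string thus has $\Omega(m)$ bits, although the machine has only $m\,\mathrm{polylog}\,m$ transitions.

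## IV. Extensions to $N$ Sequential Machines, Switching Delays, and Job Families

Theorem 3.2 uses the information revealed by random transitions, so one might hope that Theorem 2.1 extends to any fixed number of sequential machines. We show that under SETH it does not.

### A. Problem Formulation

In *family sequencing*, job $j$ has a length $p_j$, a weight $\rho_jp_j$, and a family. We call $\rho_j$ its *density*. A *batch* of an order $\pi$ is a maximal run of jobs from one family. With completion times $c_j$ and $b(\pi)$ batches, the cost is
$$\sum_j\rho_jp_jc_j+K\,b(\pi). \tag{4.1}$$
In the *setup-time version*, $K=0$ and every batch is preceded by one idle time unit. This is a special case of the problem of [10] and [11].

We reduce from *vector partition*: given $v_1,\dots,v_q\in\mathbb Z^k$, decide whether $\sum_ts_tv_t=0$ for some signs $s_t=\pm1$. Put $B=1+\sum_t\|v_t\|_\infty$.

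### B. Analysis

*Lemma 4.1:* From an instance of vector partition one can construct, in time $n\,\mathrm{polylog}\,n$, an instance of (4.1) with $k+2$ families and $n=O(kqB)$ jobs, a linear order on each family, and a threshold. Lengths, densities, and $K$ are positive integers bounded by an absolute power of $n$.

If the signs exist, some order that respects the linear orders has cost at most the threshold. Otherwise every order has cost above it.

*Proof:* The families are $G,H,X_1,\dots,X_k$. The timing of the batches of $X_i$ will record the $i$th coordinate of a partial sum $\sum s_tv_t$, and $H$ will carry each sign from one coordinate to the next. We temporarily allow rational data and negative densities. Set
$$M=3B,\quad a=4M,\quad J=4a+1,\quad L=(q+2)(3k+1),$$
$$P=600La^3,\quad K=P^{-2},\quad\kappa=P^{-9}.$$

*Large jobs.* There are $L$ *levels*. The jobs of level $\ell$ have nominal density $-2\ell$ and total length $2a$. A level is of one of two kinds.

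- A *pin* of a family is a single job of that family, of length $2a$.
- A *gate* of $X_i$ with width $w$ has one job of $X_i$ and one of $H$, each of length $2w$. It also has $2a-4w$ unit jobs of $G$, called *fillers*.

The jobs of the levels, other than fillers, are *anchors*. For $\ell=0,\dots,L$, family $G$ also has a *separator*, of length $P-2a$ and nominal density $-2\ell-1$.

The levels form rounds $t=0,\dots,q+1$. For $1\le t\le q$, round $t$ begins with a pin of $H$. It continues, for $i=1,\dots,k$ in turn, with
$$\text{a gate of }X_i\text{ of width }M+v_{ti},\qquad\text{a pin of }X_i,\qquad\text{a gate of }X_i\text{ of width }M.$$
Rounds $0$ and $q+1$ are the same, except that each gate of $X_i$ is replaced by a pin of $X_i$.

Among large jobs, only fillers deviate from their nominal density. For a gate of width $w$, define the convex functions
$$\psi(z)=z^2+\tfrac J2|z|,\qquad\Psi(j)=\psi(j-a+w)+\psi(j-a+3w).$$
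Filler $f=1,\dots,2a-4w$ of level $\ell$ has density $-2\ell+\kappa\delta_f$. Here $\delta_f$ is $(\Psi(f-1)-\Psi(f))/(4w)$, rounded down to a multiple of $1/P$. The $\delta_f$ are nonincreasing.

*Small jobs.* Consecutive anchors of a family are joined by a *wire*, unless both are pins. The *equality wires* are those of $H$ between the two gates of $X_i$ in one round, and those of $X_i$ between successive rounds. All others are *sign wires*. Each anchor in a gate has one incoming and one outgoing wire, one of each kind.

A wire consists of $J$ jobs of its family, with labels $c$. The labels are $-2a,\dots,2a$ for an equality wire and are all 0 for a sign wire. Suppose its anchors lie in levels $\ell<\ell'$ and have lengths $2w$ and $2w'$. Put $m=\ell'-\ell$, so that $m\in\{1,2,3k-1\}$. The job with label $c$ has length $\kappa/m$ and density
$$\rho=-(\ell+\ell')+\xi,\qquad\xi=(c+w'-w)/P,\qquad|\xi|\le3a/P .$$

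The linear order of a family lists its large jobs by decreasing nominal density, with fillers in order of index. Wire jobs lie between their anchors, in nonincreasing order of label. The number of jobs is $n=\Theta(La)$, and $n\le P$.

*Step 1: optimal orders are regular.* The cost of an order can be written as
$$Z_0+Kb+\kappa Z_1+\kappa^2Z_2,\qquad|Z_1|+|Z_2|\le P^6 .$$
Here $Z_0$ is the weighted completion time of the large jobs alone, at their nominal densities. It is an integer. By the choice of $K$ and $\kappa$, an optimal order minimizes first $Z_0$ and then $b$.

Adjacent interchanges show that $Z_0$ is minimal exactly when the large jobs appear in nonincreasing nominal density. All separators and anchors then lie in distinct batches. So $b$ is minimal exactly when every batch contains a separator or an anchor. Call such orders *regular*.

In a regular order, delete the small jobs, and let the *offset* $z$ of an anchor be its midpoint minus the midpoint of its level. Pins have offset 0. No filler lies between the two anchors of a gate. Hence the possible pairs of offsets in a gate of width $w$ are exactly the pairs of integers with
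$$|z-\tilde z|=2w,\qquad|z|,|\tilde z|\le a-w. \tag{4.2}$$

*Step 2: evaluation of $Z_1$.* Fix the offsets. We minimize $Z_1$ over regular orders, ignoring additive constants that do not depend on the offsets.

The fillers of a gate contribute $\sum_f\delta_fc_f$, with times measured without the small jobs. This is least when they appear in order of index. If $j$ of them precede the anchors, it is then a constant plus $4w\sum_{f>j}\delta_f$. Up to a constant and an error of at most $4a^2/P$, this equals
$$\Psi(j)=\psi(z)+\psi(\tilde z).$$

Now take a wire job preceded by large jobs of total length $t$. It contributes $\phi(t)/m$, where $\phi(t)$ is $\rho t$ plus the nominal weight of the large jobs after $t$. Interpolated linearly, $\phi$ is the same function for all regular orders. Its slope is $\rho$ minus the nominal density at $t$.

Thus $\phi$ decreases up to the end of level $\ell$ and increases from the start of level $\ell'$. The job must share a batch with an anchor of its family. Its best position is therefore just after the first anchor of its wire or just before the second.

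The slope of $\phi$ is $-m+\xi$ in level $\ell$ and $m+\xi$ in level $\ell'$. The midpoints of these levels are $mP$ apart, and the mean nominal density between them is $-(\ell+\ell')$. So $\phi$ increases by $\xi mP$ from one midpoint to the other. If the anchors have offsets $z,z'$, the two positions cost, up to a common constant,
$$(-1+\xi/m)(z+w)\qquad\text{and}\qquad\xi P+(1+\xi/m)(z'-w').$$
Up to a constant and an error of at most $3a^2/P$, their minimum is
$$\min\{-z,\ z'+c\}=\tfrac12\,(z'-z+c-|z+z'+c|). \tag{4.3}$$
Choosing positions according to (4.3) puts the larger labels first, so it respects the linear order.

Sum over all wire jobs. The terms $J(z'-z)/2$ cancel, since each gate anchor has one incoming and one outgoing wire and pins have offset 0. For integers $|y|\le2a$,
$$\sum_{c=-2a}^{2a}|y+c|=y^2+2a(2a+1).$$
Assign the two parts of each $\psi(z)$ to the equality wire and the sign wire of that anchor. We find that the least $Z_1$ is $Z^*+\Phi$, with an error of at most $34La^3/P<1/16$. Here $Z^*$ is a constant computable from prefix sums, and
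$$\Phi=\frac12\sum_{\text{equality}}(z-z')^2+\frac J2\sum_{\text{sign}}\big(|z|+|z'|-|z+z'|\big). \tag{4.4}$$
An order that respects the linear orders attains $Z^*+\Phi$ within the same error. Note that $\Phi=0$ or $\Phi\ge1/2$.

*Step 3: $\Phi=0$ is attainable exactly when the signs exist.* By (4.4), $\Phi=0$ means that equality wires join equal offsets and that no sign wire joins offsets of opposite sign.

Suppose $\Phi=0$. We show by induction that $X_i$ enters round $t$ with offset $2\sum_{t'<t}s_{t'i}v_{t'i}$ for some signs $s_{t'i}$. The pins of round 0 give the case $t=1$. By (4.2), the anchor of $H$ in the first gate of $X_i$ in round $t$ has offset
$$y_{ti}=2s_{ti}M+2\sum_{t'\le t}s_{t'i}v_{t'i}$$
for some sign $s_{ti}$. As $M>B$, the sign of $y_{ti}$ is $s_{ti}$.

In the second gate, $H$ has the same offset and $X_i$ has offset $y_{ti}\pm2M$. The choice $y_{ti}+2s_{ti}M$ has absolute value above $10B>a-M$, so (4.2) excludes it. The other choice completes the induction.

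The sign wires of $H$ force $s_{t1}=\dots=s_{tk}=:s_t$. The pins of round $q+1$ then force $\sum_ts_tv_t=0$.

Conversely, given such signs, use the offsets just described. They have absolute value at most $8B\le a-w$ in every gate, so they satisfy (4.2). They give $\Phi=0$.

*Step 4: the threshold.* Take the regular value of $Z_0+Kb$, plus $\kappa(Z^*+1/4)$. Since $\kappa|Z_2|<1/16$, this threshold separates the two cases.

Adding a constant to all densities changes (4.1) by an amount independent of the order, so the densities can be made positive. The data have a common denominator that is polynomial in $P$. Rescaling makes them integers bounded by an absolute power of $n$. □

*Lemma 4.2:* Lemma 4.1 also holds for the setup-time version, where $K=0$.

*Proof:* Scale the instance of Lemma 4.1 so that all densities are at least 2. Let $W$ be its total weight and put $\lambda=4nW$. Multiply all lengths by $\lambda$, and append to $G$ a job of density 1 and length $\lambda^2K$.

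If the new job is not last, moving it to the end gains at least $\lambda^3K$, apart from setups. Setups contribute at most $(n+1)(\lambda W+\lambda^2K)<\lambda^3K$ in all. So the new job is last in every optimal order.

Let $\pi$ be the order of the other jobs. The new cost is a constant, plus $\lambda^2$ times the old cost of $\pi$, plus a term in $[0,\lambda^2/4]$. A further $\lambda^2K$ is added if $\pi$ does not end with a job of $G$, and regular orders do end with one. Since the old costs are integers, the two cases remain separated. □

*Lemma 4.3:* The instances of Lemmas 4.1 and 4.2 reduce in near-linear time to bandit problems with $k+2$ sequential machines, $O(n)$ states, and data of $O(\log n)$ bits. The penalty is a common switching cost in the first case and a delay of one period in the second. They also reduce in polynomial time to such problems with deterministic machines and $n^{O(1)}$ states.

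*Proof:* Turn each family, in its linear order, into a machine that ends in an absorbing state with reward 0. Job $j$ becomes a state with reward $\rho_j$ that is left with probability $1/p_j$. For deterministic machines it becomes $p_j$ states with reward $\rho_j$, which by Lemma 2.1 need not be separated. Put $\beta=1-\eta$, and use either the switching cost $\eta K$ or the unit delay, also at time 0.

Let $W$ be the total weight. A schedule that omits a job has value at most $W-1$. We have $1-\eta t\le\beta^t\le1-\eta t+\eta^2t^2$, and the durations are independent with polynomially bounded third moments. So a schedule that performs all jobs in the order $\pi$, without superfluous setups, has value
$$W-\eta\,(\mathrm{cost}(\pi)+\text{constant})+O(\eta^2n^{O(1)}).$$
The constant is explicit and does not depend on $\pi$. If $1/\eta$ is a sufficiently large fixed power of $n$, the optimal value, or any optimal schedule, determines whether the threshold can be met. □

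*Theorem 4.1:* Consider computing the optimal value or an optimal schedule, with either a common switching cost or a common delay of one period.

a) Assume SETH. For every $N\ge4$ and $\epsilon>0$, this cannot be done in time $O(n^{N-2-\epsilon})$ for $N$ sequential machines with at most $n$ states. The same holds for minimizing the weighted completion time of $n$ jobs in $N$ families with unit setup times.

b) Assume SETH. There is an absolute constant $\alpha>0$ such that, for every sufficiently large $N$, it cannot be done in time $O(n^{\alpha N})$ for deterministic machines with at most $n$ states.

c) The deterministic bandit problem and the family scheduling problem are W[1]-hard in the parameter $N$, even with data in unary.

*Proof:* A subset of $v_1,\dots,v_q$ sums to a target vector $y$ if and only if vector partition is solvable after adjoining $2y-\sum_tv_t$. We may therefore reduce from this subset problem.

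a) Abboud, Bringmann, Hermelin, and Shabtay [20] proved the following under SETH. For every $\epsilon'>0$ there is a $\delta>0$ such that Subset Sum with $q$ numbers and target $T$ cannot be solved in time $O(T^{1-\epsilon'}2^{\delta q})$.

Put $k=N-2$. Discard numbers above $T$, and write the rest as vectors of $k$ digits in base $m=\lceil(T+1)^{1/k}\rceil$. A subset sums to $T$ if and only if its digit vectors sum to one of at most $(q+1)^{k-1}$ targets, one for each choice of carries. For each target, $B=O(qm)$.

By Lemmas 4.1–4.3, an $O(n^{k-\epsilon})$ algorithm with $\epsilon<1$ would solve Subset Sum in time $q^{O(1)}T^{1-\epsilon/k}\,\mathrm{polylog}\,T$. This contradicts [20].

b) The same argument applies. The number of states and the construction time are now bounded by a power of $n$ that does not depend on $N$.

c) We use a standard encoding of Multicolored Clique, which is W[1]-hard in the number of colors [21]. Number the vertices. Take one coordinate for each color, each unordered pair of colors, and each ordered pair of distinct colors.

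A vertex $v$ of color $i$ gives a vector with 1 in coordinate $i$ and $v$ in every coordinate $(i,j)$. An edge $vv'$ with colors $i,j$ gives a vector with 1 in $\{i,j\}$, $-v$ in $(i,j)$, and $-v'$ in $(j,i)$. The target is 1 in the first two kinds of coordinates and 0 in the third.

The target is a subset sum exactly when a multicolored clique exists. The dimension depends only on the number of colors, and $B$ is polynomial. Lemmas 4.1–4.3 complete the reduction. □

## V. Conclusions

The question of how far the search for an optimal policy can be pruned has two different answers. For two sequential machines, including the deterministic machines of [3] with eventually constant rewards, a linear number of arithmetic operations suffices, as it does without penalties. For acyclic Markov machines with a switching cost, SETH implies that no exact method improves on the exponent of backward induction, for any $N\ge2$.

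For $N\ge4$ sequential machines, a factor of $n^2$ separates our bounds. We do not know whether three sequential machines can be solved in near-linear time. Under switching delays we have proved the exponent $N-2$ only, and not the exact exponent of Theorem 3.2. All the lower bounds concern exact optimization and leave room for good approximate policies.
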